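\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Fc{{\mathcal F}}
\def\Sc{{\mathcal S}}
\def\one{{\mathbf 1}}
\def\ep{\varepsilon}

\begin{document}
\title{A Short Proof of the Law of Large Numbers for Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delbaen's law of large numbers for law invariant risk measures on Orlicz spaces is derived directly from the scalar strong law. After rounding, one fixed finite part of the sampled distribution is eventually contained in every sample distribution, and Young's inequality controls the rest. The proof needs no weak convergence, quantile functions or uniform integrability.
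\end{abstract}

\maketitle

\section{Introduction and Notation}

Throughout, $(\Omega,\Fc,\Pr)$ is an atomless probability space, so each event $B$ contains events of every probability between $0$ and $\Pr[B]$. A scenario set is a nonempty convex set $\Sc$ of probability densities that is closed in $L^1$. Its risk measure is
$$
\rho(\eta)=\sup_{h\in\Sc}\Er[h\eta].
$$
If $\rho(\eta)$ depends only on the law $\nu$ of $\eta$, we call $\rho$ law invariant and write $\rho(\nu)$ for this value. Given independent copies $\xi_1,\xi_2,\ldots$ of a random variable $\xi$ with law $\mu$, put
$$
\mu_N=\frac1N\sum_{n=1}^N\delta_{\xi_n}.
$$
For each outcome of the sample, $\mu_N$ is the law of a simple random variable on $\Omega$, so $\rho(\mu_N)$ makes sense. The question is whether $\rho(\mu_N)\to\rho(\mu)$ almost surely.

Integrability is measured by a Young function $\Phi(x)=\int_0^{|x|}\phi(u)\,du$, where $\phi$ is nondecreasing, positive and unbounded on $(0,\infty)$ with $\phi(0+)=0$, and by its conjugate $\Psi(y)=\sup_x(xy-\Phi(x))$. Both functions are finite, even, nondecreasing on $\Rr_+$ and zero at the origin. They satisfy Young's inequality $|xy|\le\Phi(x)+\Psi(y)$. We write $\eta\in L^\Psi$ if $\Er[\Psi(k\eta)]<\infty$ for some $k>0$, and $\eta\in M^\Psi$ if this holds for all $k>0$. The space $L^\Phi$ is defined likewise.

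Delbaen \cite{Delbaen} proved the convergence for $\Sc\subset L^\Phi$ and $\xi\in M^\Psi$, and for $\xi\in L^\Psi$ under an additional condition on $\Sc$. Convex risk measures had been treated by Shapiro \cite{Shapiro} on $L^p$ and by Kr\"atschmer, Schied and Z\"ahle \cite{KSZ} on $M^\Psi$. Gao and Xanthos \cite{GX} later covered order continuous functionals on $L^\Psi$. The proofs in \cite{Delbaen,GX,KSZ} follow a common route. One shows that $\mu_N$ converges weakly almost surely, passes to almost everywhere convergent random variables by Skorohod's representation, and uses the convergence of moments to obtain convergence in the Orlicz space. In \cite{Delbaen} this involves transporting $\rho$ to $[0,1]$, Scheff\'e's lemma, uniform integrability and continuity for the Luxemburg norm.

The proof below needs none of these steps. We round $\xi$ and write down finitely many strict \emph{linear} inequalities that are satisfied by its law and that determine the risk up to a small error. By the scalar strong law, the sample distributions eventually satisfy them too. This one argument gives both of Delbaen's theorems.

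The ingredients have precedents. The series argument in Lemma~\ref{bound} and the rescaled Young inequality come from \cite{Delbaen}, and we prove them here in full. Leaving in place the mass that two laws share is the classical idea of maximal coupling. It is used to bound Wasserstein distances in \cite[Theorem 6.15]{Villani} and, together with a partition into cells, for sample distributions in \cite{DSS}. For laws on a common bounded interval, a total variation bound for $\rho$ is given in \cite[Corollary 4.3]{Kania}, by way of quantiles.

\section{Main Result}

Assume that $\Sc\subset L^\Phi$, and for $a>0$ put $C(a)=\sup_{h\in\Sc}\Er[\Phi(ah)]$.

\begin{lemma}\label{bound}
$C(a)$ is finite for some $a>0$.
\end{lemma}
{\bf Proof. } Otherwise there are $h_n\in\Sc$ with $\Er[\Phi(4^{-n}h_n)]\ge n$. Since $\Sc$ is convex and closed in $L^1$, it contains $h=\sum_{n\ge1}2^{-n}h_n$. For any $a>0$ we have $ah\ge4^{-n}h_n$ for all large $n$, so $\Er[\Phi(ah)]=\infty$. This contradicts $h\in L^\Phi$.\qed

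\medskip
Young's inequality gives $ak\,h|\eta|\le\Phi(ah)+\Psi(k\eta)$ for $a,k>0$, and therefore
\begin{equation}\label{young}
\rho(|\eta|)\le\frac{C(a)}{ak}+\frac{\Er[\Psi(k\eta)]}{ak}.
\end{equation}
In particular $\rho$ is finite on $L^\Psi$. On that space the definition of $\rho$ yields
\begin{equation}\label{diff}
|\rho(\eta)-\rho(\eta')|\le\rho(|\eta-\eta'|)\le\Vert\eta-\eta'\Vert_\infty.
\end{equation}

\medskip
{\it In the rest of the paper $\rho$ is law invariant and $\xi\in L^\Psi$.}

\begin{prop}\label{key}
Let $\ep>0$, and let $W\colon\Rr\to\Rr_+$ be even and nondecreasing on $\Rr_+$, with $W(0)=0$ and $\Er[W(\xi)]<\infty$. Suppose that
\begin{equation}\label{hyp}
\rho(|\eta|)\le\ep+\Er[W(\eta)]\qquad\text{for all }\eta\in L^\Psi.
\end{equation}
Then almost surely $|\rho(\mu_N)-\rho(\mu)|\le6\ep$ for all large $N$.
\end{prop}
{\bf Proof. } Let $r(x)$ be $x$ rounded toward zero to a multiple of $\ep$. Replacing $\xi$ and $\xi_n$ by $r(\xi)$ and $r(\xi_n)$ preserves the hypotheses. By \eqref{diff} it changes each of $\rho(\mu)$ and $\rho(\mu_N)$ by at most $\ep$. So it suffices to prove the bound $4\ep$ when $\mu$ is discrete.

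In that case $\int W\,d\mu=\sum_xW(x)\mu\{x\}<\infty$. Keep enough terms of this series and lower their weights slightly. This gives distinct points $x_1,\ldots,x_m$ and positive numbers $p_1,\ldots,p_m$ such that $\nu=\mu$ satisfies
\begin{equation}\label{linear}
\nu\{x_j\}>p_j\quad(1\le j\le m),\qquad\qquad \int W\,d\nu<\sum_{j=1}^mp_jW(x_j)+\ep.
\end{equation}
By the strong law, applied $m+1$ times, almost surely $\nu=\mu_N$ satisfies \eqref{linear} for all large $N$.

Now let $\eta\in L^\Psi$ have any law $\nu$ satisfying \eqref{linear}. Choose events $A_j\subset\{\eta=x_j\}$ with $\Pr[A_j]=p_j$, and let $A$ be their union. The law of $\eta\one_A$ is $\sigma=\sum_jp_j\delta_{x_j}+(1-\sum_jp_j)\delta_0$, which does not depend on $\nu$. By \eqref{diff}, \eqref{hyp} and \eqref{linear},
$$
|\rho(\nu)-\rho(\sigma)|\le\rho(|\eta|\one_{A^c})\le\ep+\Er[W(\eta)\one_{A^c}]
=\ep+\int W\,d\nu-\sum_{j=1}^mp_jW(x_j)<2\ep.
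$$
Thus $\rho(\mu)$ and, for large $N$, $\rho(\mu_N)$ are both within $2\ep$ of $\rho(\sigma)$.\qed

\medskip
The main theorem of \cite{Delbaen} follows at once.

\begin{theo}\label{main}
Let $\rho$ be law invariant with scenario set $\Sc\subset L^\Phi$. Let $\xi\in M^\Psi$ have law $\mu$, and let $\mu_N$ be the sample distributions of an iid sequence with law $\mu$. Then $\rho(\mu_N)\to\rho(\mu)$ almost surely.
\end{theo}
{\bf Proof. } Fix $a$ with $C(a)<\infty$. Given $\ep>0$, take $k$ so large that $C(a)/(ak)\le\ep$. By \eqref{young} and because $\xi\in M^\Psi$, the proposition applies to $W(x)=\Psi(kx)/(ak)$. Let $\ep$ run through $1,\frac12,\frac13,\ldots$.\qed

\begin{rem}
The case $\Sc\subset L^\infty$, $\xi\in L^1$, which includes the tail expectation, is covered as well. The series argument of Lemma~\ref{bound}, with $\Vert h_n\Vert_\infty\ge4^n$, shows that $K=\sup_{h\in\Sc}\Vert h\Vert_\infty$ is finite. The proof of the proposition then works for every $\ep$, with $L^1$ in place of $L^\Psi$ and $W(x)=K|x|$.
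\end{rem}

\begin{rem}
Independence served only to obtain \eqref{linear} for $\mu_N$. By Birkhoff's theorem, the proof is therefore valid for stationary ergodic samples, the setting of \cite{GX,KSZ}.
\end{rem}

\section{A more general Result}

For $\xi\in L^\Psi$ we may not be able to make $k$ large in \eqref{young}, but we can make $a$ small instead. This works when
\begin{equation}\label{ando}
\lim_{a\downarrow0}\frac{C(a)}{a}=0.
\end{equation}
With $a=1/\lambda$, this is the hypothesis of \cite[Theorem 3]{Delbaen}. It is Ando's criterion \cite{Ando} for relative sequential compactness of $\Sc$ in $\sigma(L^\Phi,L^\Psi)$, although we make no use of compactness.

\begin{theo}\label{general}
If $\Sc$ satisfies \eqref{ando}, the conclusion of Theorem~\ref{main} holds for every $\xi\in L^\Psi$.
\end{theo}
{\bf Proof. } Fix $k>0$ with $\Er[\Psi(k\xi)]<\infty$. Given $\ep>0$, take $a$ so small that $C(a)/(ak)\le\ep$. The proposition again applies to $W(x)=\Psi(kx)/(ak)$, and we conclude as before.\qed

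\begin{rem}
The construction also proves \cite[Theorem 2.6]{KSZ} in the form stated in \cite{GX}. There $\xi\in M^\Psi$, and $\rho$ is any law invariant functional on $M^\Psi$ that is continuous for the norm $\Vert\eta\Vert_\Psi=\inf\{t>0\mid\Er[\Psi(\eta/t)]\le1\}$. Take $W(x)=\ep\Psi(x/\ep)$ and choose $x_j$, $p_j$, $A_j$ and $A$ for the variable $r(\xi)$. Once the rounded sample satisfies \eqref{linear}, realise $\mu_N$ by a variable $\eta$ whose conditional law on $A_j$ is $\mu_N(\,\cdot\mid r=x_j)$, placing the remaining mass on $A^c$. Then $r(\eta)=r(\xi)$ on $A$. By \eqref{linear}, both $r(\eta)\one_{A^c}$ and $r(\xi)\one_{A^c}$ have norm at most $\ep$. Hence $\Vert\eta-\xi\Vert_\Psi\le2\ep(1+\Vert1\Vert_\Psi)$, and continuity at $\xi$ gives the result.
\end{rem}

\section{The case of Choquet Integration}

We finish by recovering the application in \cite[Section 4]{Delbaen}. Let $f\colon[0,1]\to[0,1]$ be convex and continuous, with $f(0)=0$, $f(1)=1$ and $f'\in L^\Phi[0,1]$. Let $\Sc$ consist of the densities $h$ with $\Er[h\one_B]\ge f(\Pr[B])$ for all events $B$. Taking $B=\{h\le t\}$ gives
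$$
\Er[(h-t)^+]\le\int_{\Pr[B]}^1(f'-t)\le\int_0^1(f'-t)^+.
$$
Since $\Phi(x)=\int_0^\infty(x-t)^+\,d\phi(t)$ for $x\ge0$, it follows that $C(a)\le\int_0^1\Phi(af')$. As $a\downarrow0$, the quotient $\Phi(ax)/a$ decreases to $0$, so \eqref{ando} holds by dominated convergence.

For bounded $\eta$ with quantile function $q_\eta$, it is classical that $\rho(\eta)=\int_0^1q_\eta f'$; see \cite[Section 4.6]{FS}. The formula extends to $L^\Psi$ by truncation and dominated convergence, using \eqref{young}, \eqref{diff} and \eqref{ando} on the left and Young's inequality on the right. In particular $\rho$ is law invariant. If $\xi\in L^\Psi$ and $\xi_{[N:1]}\le\cdots\le\xi_{[N:N]}$ is the ordered sample, Theorem~\ref{general} therefore reads
$$
\sum_{j=1}^N\xi_{[N:j]}\left(f\Big(\frac jN\Big)-f\Big(\frac{j-1}N\Big)\right)\longrightarrow\int_0^1q_\xi f'\qquad\text{almost surely.}
$$
For the classical theory of such strong laws see van Zwet \cite{vZ}.

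\end{document}
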